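# A Short Proof for Smoothed Online Convex Optimization with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang *et al.* [2025] introduced Smelt-DOGD for smoothed online convex optimization with delayed gradients. For convex losses with bounded gradients on a bounded domain, their main theorem bounds its dynamic regret with switching cost by $O(\sqrt{S(P_T+1)}+C)$. Here $S$ is the sum of delays, $P_T$ is the path-length, and $C$ is a penalty for out-of-order arrivals. We give a short, self-contained proof that uses only Jensen's inequality, the basic properties of Euclidean projection, and counting. The algorithm and its delay-dependent tuning are unchanged, apart from a necessary correction to one summation index. The proof treats all arrival orders alike and shows that $C$ can be deleted. It also covers the variant with one projection per round.

## 1 Introduction

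Smoothed online convex optimization (SOCO) charges a player for moving as well as for predicting badly. In round $t\in[T]$, the player picks $\mathbf{x}_t$ from a convex set $\mathcal{X}\subseteq\mathbb{R}^n$, and pays a convex hitting cost $f_t(\mathbf{x}_t)$ plus the distance moved. Its dynamic regret with switching cost against $\mathbf{u}_1,\dots,\mathbf{u}_T\in\mathcal{X}$ is

$$
\text{D-R-SC}=\sum_{t=1}^T\big(f_t(\mathbf{x}_t)-f_t(\mathbf{u}_t)+\|\mathbf{x}_t-\mathbf{x}_{t-1}\|\big), \tag{1}
$$

where $\mathbf{x}_0=\mathbf{0}$. Bounds are expressed through the path-length $P_T=\sum_{t=2}^T\|\mathbf{u}_t-\mathbf{u}_{t-1}\|$. Under delayed feedback, $\nabla f_t(\mathbf{x}_t)$ is withheld until the end of round $t+d_t-1$, for an arbitrary integer $d_t\ge1$. We write $S=\sum_t d_t$ and $d=\max_t d_t$.

Suppose that the gradients have norm at most $G$ and that $\mathcal{X}$ has diameter at most $D$. The main theorem of Yang *et al.* [2025, Theorem 2] states that Smelt-DOGD, tuned according to the delays, satisfies

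$$
\text{D-R-SC}=O\big(\sqrt{S(P_T+1)}+C\big), \tag{2}
$$

where $C=0$ if the gradients arrive in order, and $C=\min\{DGT,2dGP_T\}$ otherwise.

Smelt-DOGD combines gradient descent experts by Hedge, and the established analysis of such an algorithm has four parts.

1. The expert's iterates are re-indexed by the arrival permutation [Wan *et al.*, 2024].
2. The resulting permutation of the comparators is bounded, with in-order arrivals as a special case [Wan *et al.*, 2024].
3. Delayed Hedge is compared with a second, undelayed run, to which the regret theorem for Hedge is applied [Korotin *et al.*, 2020].
4. The movement of the weights is bounded through the strong convexity of negative entropy [Zhang *et al.*, 2021].

The conference text of Yang *et al.* [2025] contains no proofs, and we have not seen a supplement. We therefore take these analyses, on which it builds, as the point of comparison.

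In this paper, we argue directly from one decomposition of $\mathbf{x}_k-\mathbf{u}_k$, equation (12), which evaluates each gradient just after it has been used. Two of its terms telescope. The other three are the distances travelled by the mixture, the expert and the comparator while that gradient was in transit, and we bound them by counting. No permutation or undelayed run is needed. A single identity for the weights replaces both the regret theorem for Hedge and the entropy argument.

The shorter proof also gives a stronger bound. Under the same assumptions, and for every arrival order,

$$
\text{D-R-SC}\le 10(G+1)\sqrt{SD(D+P_T)}.
$$

As in the original theorem, the tuning requires knowledge of the total delay. The printed formula for this tuning has an off-by-one index that makes (2) false as written. We use the correct index, and Remark 2 describes what holds for the printed one.

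## 2 Related Work

We review the closest results and identify the ideas that the proof borrows.

### 2.1 Dynamic Regret

Zinkevich [2003] bounded the dynamic regret of online gradient descent by telescoping squared distances to a moving comparator, as we do in (15). Zhang *et al.* [2018] reached the optimal rate $O(\sqrt{T(P_T+1)})$ by running Hedge [Freund and Schapire, 1997] over a geometric grid of learning rates. We select an expert from the grid as they do. Zhao *et al.* [2022] reduced the number of projections to one, using the surrogate losses of Cutkosky and Orabona [2018] and Cutkosky [2020]. Section 4.3 reproves the part of that reduction that we need.

### 2.2 Smoothed Online Convex Optimization

Zhang *et al.* [2021] obtained the same rate with switching cost by adding each expert's movement to its Hedge loss. We follow them in splitting the movement of a mixture into that of the experts and that of the weights. Our one-sided bound on the change of the weights is familiar from lazy and delayed versions of exponential weighting [Geulen *et al.*, 2010; Cesa-Bianchi *et al.*, 2016].

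### 2.3 OCO with Delayed Feedback

Quanrud and Khashabi [2015] proved $O(\sqrt S)$ static regret. Joulani *et al.* [2016] and Ryabchenko *et al.* [2026] split static regret into an undelayed term and a drift term. Our decomposition combines this idea with the be-the-leader device of evaluating a loss after the update [Kalai and Vempala, 2005]. Our count (18) is a coarse form of the counting identities in those works on delays.

Wan *et al.* [2024] proved (2) without switching cost. Qiu *et al.* [2026] and Jacobsen *et al.* [2026] have already obtained dynamic regret in terms of $S$ without in-order arrivals. They use different algorithms, built from parameter-free learners, adaptive batching and a reduction to time-varying movement costs, and their bounds contain logarithmic factors.

We remove $C$ by treating long and short delays separately in (20). This resembles the skipping technique of Thune *et al.* [2019], but here it is applied only to the comparators and only in the analysis.

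## 3 Main Results

This section gives the assumptions, recalls the two algorithms of Yang *et al.* [2025], and states their guarantees.

### 3.1 Assumptions

Let $G,D>0$.

**Assumption 1. (Convexity)** *Each $f_t$ is convex on $\mathcal{X}$.*

**Assumption 2. (Bounded gradient norms)** *$\|\nabla f_t(\mathbf{x})\|\le G$ for all $t\in[T]$ and $\mathbf{x}\in\mathcal{X}$.*

**Assumption 3. (Bounded domain)** *$\mathcal{X}$ is closed and convex, contains $\mathbf{0}$, and has diameter at most $D$.*

### 3.2 Smelt-DOGD

Write $\mathbf{g}_t=\nabla f_t(\mathbf{x}_t)$ and $\mathcal{F}_t=\{k\in[T]: k+d_k-1=t\}$.

**Expert-algorithm.** Expert $j\in[N]$ keeps a point $\mathbf{z}$, initially $\mathbf{0}$. Its value at the start of round $t$ is $\mathbf{x}_t^j$, and we set $\mathbf{x}_0^j=\mathbf{0}$. At the end of round $t$, for each $k\in\mathcal{F}_t$ in turn, the expert takes the step

$$
\mathbf{z}\leftarrow\Pi_{\mathcal{X}}[\mathbf{z}-\eta_j\mathbf{g}_k]. \tag{3}
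$$

**Meta-algorithm.** The weights start at $w_1^j=\frac{N+1}{j(j+1)N}$. The decision and the next weights are

$$
\mathbf{x}_t=\sum_j w_t^j\mathbf{x}_t^j,\qquad
w_{t+1}^j=\frac{w_t^je^{-\alpha\ell_t^j}}{\sum_r w_t^re^{-\alpha\ell_t^r}}, \tag{4}
$$

where

$$
\ell_t^j=c_t^j+\sum_{k\in\mathcal{F}_t}\langle\mathbf{g}_k,\mathbf{x}_k^j-\mathbf{x}_k\rangle,\qquad
c_t^j=\|\mathbf{x}_t^j-\mathbf{x}_{t-1}^j\|. \tag{5}
$$

Let $a_k=\min\{k+d_k-1,T\}$, and call $I_k=\{k,\dots,a_k\}$ the *window* of $\mathbf{g}_k$. The total length of the windows is

$$
B=\sum_{k=1}^T|I_k|=\sum_{t=1}^T\Big(t-\sum_{s=1}^{t-1}|\mathcal{F}_s|\Big), \tag{6}
$$

since the summand on the right counts the windows containing $t$. Clearly $T\le B\le S$.

**Theorem 1.** *Under Assumptions 1–3, fix $\beta>0$ and run Smelt-DOGD with*

$$
N=\Big\lceil\tfrac12\log_2(T+1)\Big\rceil+1,\qquad
\eta_j=\frac{2^{j-1}D}{G\sqrt\beta},\qquad
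\alpha=\frac1{(G+1)D\sqrt\beta}.
$$

*Then, for all delays and all $\mathbf{u}_1,\dots,\mathbf{u}_T\in\mathcal{X}$,*

$$
\text{D-R-SC}\le5(G+1)\sqrt{D(D+P_T)}\,\Big(\sqrt\beta+\frac{B}{\sqrt\beta}\Big). \tag{7}
$$

*For $\beta=B$, or any $\beta\in[B,S]$, this is at most $10(G+1)\sqrt{SD(D+P_T)}$.*

**Remark 1.** Since $C\ge0$ and $S\le dT$, Theorem 1 implies both cases of (2), as well as the rate $O(\sqrt{dT(P_T+1)})$. Deleting $C$ can matter. If $d_1=T\ge3$, all other delays are $1$, and $P_T=D$, then $C=DGT$, whereas our bound is $O(\sqrt T)$.

**Remark 2.** The choice $\beta=B$ is that of Wan *et al.* [2024]. The formula printed by Yang *et al.* [2025] runs the inner sum in (6) up to $t$, giving a value $\beta^\circ\in[B-T,B]$. Whenever $\beta^\circ=\Omega(T)$, inequality (7) gives $O(\sqrt{S(P_T+1)})$ for this value too.

In general, however, the index must be corrected. Without delays, $\beta^\circ=0$ and the parameters are undefined. For a counterexample with $\beta^\circ>0$, take $\mathcal{X}=[0,1]$, $G=D=1$, $f_t(x)=(-1)^tx$, $d_T=2$, and all other delays equal to $1$. Then $\beta^\circ=1$, so every $\eta_j\ge1$ and all experts play $0,1,0,1,\dots$. Against the constant comparator $0$ we get $\text{D-R-SC}\ge T-1$, although $S=T+1$ and $P_T=C=0$.

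### 3.3 Efficient Smelt-DOGD

The efficient variant runs (3)–(5) on the ball $\mathcal{Y}=\{\mathbf{y}:\|\mathbf{y}\|\le D\}\supseteq\mathcal{X}$, where projection is a rescaling. Let $\mathbf{y}_t$ be the weighted average of the experts in round $t$. The player chooses $\mathbf{x}_t=\Pi_{\mathcal{X}}[\mathbf{y}_t]$. (Algorithm 4 of Yang *et al.* [2025] gives these two points the subscript $t+1$. We read them as belonging to round $t$, as in their Algorithm 2.)

In the updates, $\mathbf{g}_t$ is replaced by the surrogate gradient

$$
\tilde{\mathbf{g}}_t=\mathbf{g}_t+\mu_t\mathbf{v}_t,\qquad
\mu_t=\max\{0,-\langle\mathbf{g}_t,\mathbf{v}_t\rangle\}, \tag{8}
$$

where $\mathbf{v}_t$ is the unit vector along $\mathbf{y}_t-\mathbf{x}_t$, or $\mathbf{0}$ if the two points coincide.

**Theorem 2.** *Under Assumptions 1–3, fix $\beta>0$ and run efficient Smelt-DOGD with $N$ as in Theorem 1 and*

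$$
\eta_j=\frac{2^jD}{G\sqrt\beta},\qquad\alpha=\frac1{2(G+2)D\sqrt\beta}.
$$

*Then, for all delays and all comparators in $\mathcal{X}$, inequality (7) holds with $12$ in place of $5$. For $\beta\in[B,S]$, the bound is at most $24(G+1)\sqrt{SD(D+P_T)}$.*

**Remark 3.** With $\beta=B$, this is Theorem 3 of Yang *et al.* [2025], again without $C$.

## 4 Analysis

We use two standard facts about projection onto a closed convex set. It is nonexpansive, and

$$
\langle\mathbf{y}-\Pi_{\mathcal{X}}[\mathbf{y}],\ \Pi_{\mathcal{X}}[\mathbf{y}]-\mathbf{u}\rangle\ge0\qquad\text{for all }\mathbf{u}\in\mathcal{X}. \tag{9}
$$

By convexity, D-R-SC is at most

$$
R=\sum_{t=1}^T\big(\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{u}_t\rangle+\|\mathbf{x}_t-\mathbf{x}_{t-1}\|\big). \tag{10}
$$

Both theorems follow from the next lemma, which is proved in Section 4.2.

**Lemma 1.** *Under Assumption 3, run (3)–(5) with any positive $\alpha,\eta_1,\dots,\eta_N$ and any vectors $\mathbf{g}_t$ of norm at most $G$. For every expert $i$ and all comparators in $\mathcal{X}$,*

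$$
R\le\frac{\ln(1/w_1^i)}{\alpha}+\frac{2D(D+P_T)}{\eta_i}+2\alpha(G+1)^2D^2B+3\eta_iG(G+1)B. \tag{11}
$$

### 4.1 Proof of Theorem 1

Let $\rho=\sqrt{1+P_T/D}$ and $K=(G+1)D\rho$. Since $1\le\rho\le\sqrt T$, some $i\in[N]$ satisfies $\rho/2<2^{i-1}\le\rho$. For this expert,

$$
\ln(1/w_1^i)\le\ln\big(i(i+1)\big)\le i\le\rho.
$$

The four terms of (11) are therefore at most $K\sqrt\beta$, $4K\sqrt\beta$, $2KB/\sqrt\beta$ and $3KB/\sqrt\beta$, respectively. Their sum is the right side of (7). ∎

### 4.2 Proof of Lemma 1

Deliver every gradient that is due after round $T$ at the end of round $T$. This changes none of $\mathbf{x}_1,\dots,\mathbf{x}_T$, and the sets $\mathcal{F}_t=\{k:a_k=t\}$ now partition $[T]$.

Write $\eta=\eta_i$, and let $\mathbf{z}_k$ be the position of expert $i$ just after its step with $\mathbf{g}_k$. Define the averages under the updated weights,

$$
\hat{\mathbf{x}}_k=\sum_jw_{a_k+1}^j\mathbf{x}_k^j,\qquad\hat c_t=\sum_jw_{t+1}^jc_t^j.
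$$

We use the decomposition

$$
\mathbf{x}_k-\mathbf{u}_k=
\underbrace{(\hat{\mathbf{x}}_k-\mathbf{x}_k^i)+(\mathbf{z}_k-\mathbf{u}_{a_k})}_{\text{telescoping terms}}
+\underbrace{(\mathbf{x}_k-\hat{\mathbf{x}}_k)+(\mathbf{x}_k^i-\mathbf{z}_k)+(\mathbf{u}_{a_k}-\mathbf{u}_k)}_{\text{movement during }I_k}. \tag{12}
$$

**Step 1: the telescoping terms.** By (4), $w_{t+1}^je^{\alpha(\ell_t^j-\ell_t^i)}=w_t^j\,w_{t+1}^i/w_t^i$. Summing over $j$ and applying Jensen's inequality gives

$$
\frac{w_{t+1}^i}{w_t^i}=\sum_jw_{t+1}^je^{\alpha(\ell_t^j-\ell_t^i)}
\ge\exp\Big(\alpha\sum_jw_{t+1}^j(\ell_t^j-\ell_t^i)\Big). \tag{13}
$$

Take logarithms, sum over $t$, and use (5) and $w_{T+1}^i\le1$:

$$
\sum_k\langle\mathbf{g}_k,\hat{\mathbf{x}}_k-\mathbf{x}_k^i\rangle+\sum_t(\hat c_t-c_t^i)\le\frac{\ln(1/w_1^i)}{\alpha}. \tag{14}
$$

Next, let $k\in\mathcal{F}_t$, and let $\mathbf{z}$ be the expert's position just before it steps to $\mathbf{z}_k$. By (9),

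$$
2\eta\langle\mathbf{g}_k,\mathbf{z}_k-\mathbf{u}_t\rangle
\le2\langle\mathbf{z}-\mathbf{z}_k,\mathbf{z}_k-\mathbf{u}_t\rangle
\le\|\mathbf{z}-\mathbf{u}_t\|^2-\|\mathbf{z}_k-\mathbf{u}_t\|^2.
$$

The right side telescopes within each round. Between rounds, replacing $\mathbf{u}_{t-1}$ by $\mathbf{u}_t$ changes a squared distance by at most $2D\|\mathbf{u}_t-\mathbf{u}_{t-1}\|$. Hence

$$
\sum_k\langle\mathbf{g}_k,\mathbf{z}_k-\mathbf{u}_{a_k}\rangle
\le\sum_t\frac{\|\mathbf{x}_t^i-\mathbf{u}_t\|^2-\|\mathbf{x}_{t+1}^i-\mathbf{u}_t\|^2}{2\eta}
\le\frac{D^2+2DP_T}{2\eta}. \tag{15}
$$

**Step 2: movement in one round.** Each step of expert $i$ has length at most $\eta G$, so $\sum_tc_t^i\le\eta GT$.

Put $\lambda_t=\alpha D(1+G|\mathcal{F}_t|)$. By (5), $\alpha|\ell_t^j-\ell_t^i|\le\lambda_t$ for any two experts. Since (13) holds for every expert, $\mathbf{w}_{t+1}\ge e^{-\lambda_t}\mathbf{w}_t\ge(1-\lambda_t)\mathbf{w}_t$ coordinatewise. Thus $\mathbf{w}_{t+1}-\mathbf{w}_t=\lambda_t(\mathbf{p}-\mathbf{w}_t)$ for some probability vector $\mathbf{p}$. For any points $\mathbf{b}^1,\dots,\mathbf{b}^N$ of a convex set of diameter at most $D$, it follows that

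$$
\Big\|\sum_j(w_{t+1}^j-w_t^j)\mathbf{b}^j\Big\|\le D\lambda_t. \tag{16}
$$

Apply (16) first to the points $\mathbf{x}_{t-1}^j$ and then to the numbers $c_t^j\in[0,D]$. For $t\ge2$, this gives

$$
\|\mathbf{x}_t-\mathbf{x}_{t-1}\|\le\sum_jw_t^jc_t^j+D\lambda_{t-1}\le\hat c_t+D\lambda_t+D\lambda_{t-1}.
$$

There is no movement in round 1. Since $\sum_t\lambda_t=\alpha D(G+1)T$ and $T\le B$,

$$
\sum_t\|\mathbf{x}_t-\mathbf{x}_{t-1}\|\le\sum_t(\hat c_t-c_t^i)+\eta GB+2\alpha(G+1)D^2B. \tag{17}
$$

**Step 3: movement during the windows.** If $a_l\in I_k$, the windows $I_k$ and $I_l$ meet, so $l\in I_k$ or $k\in I_l$. Each alternative holds for exactly $B$ ordered pairs $(k,l)$. Therefore

$$
\sum_k\sum_{t\in I_k}|\mathcal{F}_t|=\big|\{(k,l):a_l\in I_k\}\big|\le2B. \tag{18}
$$

Apply (16) to the points $\mathbf{x}_k^j$ for each $t\in I_k$, and bound each step of the expert by $\eta G$. Then

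$$
\sum_k\big(\|\mathbf{x}_k-\hat{\mathbf{x}}_k\|+\|\mathbf{x}_k^i-\mathbf{z}_k\|\big)
\le\sum_k\sum_{t\in I_k}\big(D\lambda_t+\eta G|\mathcal{F}_t|\big)
\le\alpha(2G+1)D^2B+2\eta GB. \tag{19}
$$

For the comparators, let $L=D/(\eta G)$. At most $B/L$ windows have $|I_k|>L$, and for these we use $\|\mathbf{u}_{a_k}-\mathbf{u}_k\|\le D$. For the others we use $\|\mathbf{u}_{a_k}-\mathbf{u}_k\|\le\sum_{t=k+1}^{a_k}\|\mathbf{u}_t-\mathbf{u}_{t-1}\|$. The increment at time $t$ then appears only when $t-L<k<t$, hence at most $L$ times. So

$$
\sum_k\|\mathbf{u}_{a_k}-\mathbf{u}_k\|\le\frac{DB}{L}+LP_T=\eta GB+\frac{DP_T}{\eta G}. \tag{20}
$$

Finally, add (14), (15), (17), and $G$ times each of (19) and (20). The sums $\sum_t(\hat c_t-c_t^i)$ cancel. By (12) and $\|\mathbf{g}_k\|\le G$,

$$
R\le\frac{\ln(1/w_1^i)}{\alpha}+\frac{D^2/2+2DP_T}{\eta}+\alpha(2G^2+3G+2)D^2B+\eta(3G^2+G)B,
$$

which implies (11). ∎

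### 4.3 Proof of Theorem 2

By (8), $\tilde{\mathbf{g}}_t$ is either $\mathbf{g}_t$ or its component orthogonal to $\mathbf{v}_t$. In both cases $\|\tilde{\mathbf{g}}_t\|\le G$ and $\langle\tilde{\mathbf{g}}_t,\mathbf{v}_t\rangle\ge0$. Together with (9), this gives

$$
\langle\tilde{\mathbf{g}}_t,\mathbf{y}_t-\mathbf{u}_t\rangle-\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{u}_t\rangle
=\langle\tilde{\mathbf{g}}_t,\mathbf{y}_t-\mathbf{x}_t\rangle+\mu_t\langle\mathbf{v}_t,\mathbf{x}_t-\mathbf{u}_t\rangle\ge0.
$$

Nonexpansiveness gives $\|\mathbf{x}_t-\mathbf{x}_{t-1}\|\le\|\mathbf{y}_t-\mathbf{y}_{t-1}\|$, where $\mathbf{y}_0=\mathbf{0}$. Hence D-R-SC is at most the quantity (10) for the run on $\mathcal{Y}$ with the vectors $\tilde{\mathbf{g}}_t$.

Lemma 1 applies to that run with diameter $2D$. Its learning rates are those of Theorem 1 for diameter $2D$, and its $\alpha$ is smaller by a factor of at most $2$. The calculation of Section 4.1 therefore holds with the first term doubled and with $K$ replaced by $(G+1)\sqrt{2D(2D+P_T)}\le2K$. The total is at most $12K(\sqrt\beta+B/\sqrt\beta)$. ∎

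## 5 Conclusion

The guarantee for Smelt-DOGD follows from two telescoping sums and a count of how far the weights, one expert and the comparator move while gradients are in transit. Under Assumptions 1–3 and with parameters tuned to the total delay, both versions of the algorithm have dynamic regret with switching cost $O(\sqrt{S(P_T+1)})$ for every arrival order.
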